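# Outlier Amplification in the Quantile Social Autoregressive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile social autoregressive model replaces the average of peer responses by their $z$-th quantile, partly to gain resistance to outliers. We ask whether this resistance survives in equilibrium. Let the covariates be bounded, the errors i.i.d. with two-sided Pareto-type tails of index $\alpha>1$, and the peer effect $\lambda$ such that $0<|\lambda|<1$. Linear-in-means responses are then tight uniformly over all networks. We prove that quantile responses are uniformly tight if $|\lambda|^\alpha g<1$ and are not if $|\lambda|^\alpha g>1$. Here $g=1/\min(z,1-z)$ for $\lambda>0$ and $g=\{z(1-z)\}^{-1/2}$ for $\lambda<0$. For a degree-weighted node of an undirected network and $\lambda>0$, the same dichotomy holds with $g=\max(z,1-z)/\min(z,1-z)$. Beyond this second threshold, we construct undirected networks of bounded degree on which each response grows polynomially in the network size, with an exponent arbitrarily close to the largest possible. If $\alpha>2$, the variance of the average response also grows polynomially. Finally, for directed networks with common out-degree $d$, we find the critical tail index in closed form when $\lambda>0$, $z\ne1/2$ and $(d-1)z$ is an integer.

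## 1. INTRODUCTION

### 1.1. Background and Related Literature

Peer-effect models explain a node's response by its covariates and by a summary of its neighbours' responses, called the social norm. The linear-in-means (LIM) model uses the average (Manski, 1993). Alternatives include an extreme order statistic (Tao and Lee, 2014), a power mean (Boucher et al., 2024), and ranks or fixed quantiles (Houndetoungan, 2025; Herstad et al., 2026). Wang et al. (2026) introduced the quantile social autoregressive (QSAR) model, whose norm is an interpolated quantile at an unknown level.

One of their arguments for this norm is its resistance to outliers and heavy tails. Their theory nevertheless assumes a log-Sobolev inequality, which forces sub-Gaussian errors. Under this assumption, their Proposition 1 bounds the fluctuations of every response. They attribute the need for the assumption to the stronger dependence in the model, but do not show that moment conditions fail. To our knowledge, the tail conditions needed for a quantile equilibrium to remain bounded in probability have not been determined.

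The closest sharp result concerns the maximum on a tree. On the $d$-ary tree with positive i.i.d. errors, the recursion $Y=\lambda\max_jY_j+\varepsilon$ has critical tail index $\log d/\log(1/\lambda)$; see Athreya (1985), Aldous and Bandyopadhyay (2005) and, for branching discounts, Aïdékon et al. (2024, Theorem 1.3). A maximum reacts to a single neighbour. An interior quantile generally needs several, so the overlap between neighbourhoods becomes the central issue.

We also draw on ideas from other fields. Iterated medians can have a small breakdown point (Rousseeuw and Bassett, 1990). Threshold circuits can amplify probabilities (Valiant, 1984) and tolerate faulty gates (von Neumann, 1956). Counting boundary edges shows that contagion with a threshold above one half cannot spread from a finite set through an infinite undirected network of bounded degree (Morris, 2000).

### 1.2. Novelty, Challenges, and Contributions

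A quantile ignores an isolated outlier, but it transmits a value undiluted once enough neighbours carry it. In equilibrium, one outlier can reach many neighbours of the same node. We measure the resulting amplification and obtain three results for i.i.d. Pareto-type errors and bounded covariates.

- **(a)** For tail indices above one, we find the threshold over all directed networks, for every quantile level and both signs of the peer effect. Even the median can be less robust than the mean.
- **(b)** For tail indices above one and positive peer effects, we find the threshold for a degree-weighted node of an undirected network. The median is the only quantile that is safe for all such parameters.
- **(c)** For positive peer effects and $z\ne1/2$, we find the threshold at a common out-degree $d$. It is exact when no interpolation occurs, and asymptotically exact as $d\to\infty$ otherwise.

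Two challenges arise. The first is that the extremal undirected network should resemble a regular tree of degree $1/\min(z,1-z)$, which is usually not an integer. We build a substitute from products of biased random walks.

The second is that an outlier adjacent to many nodes lowers the number of further outliers that each of them needs. Outliers of different sizes can therefore cooperate at different stages. We control all such combinations by one potential function, whose validity rests on the concavity of the logarithmic mean.

Together, these results identify how many moments can replace the log-Sobolev assumption when the aim is to control the responses.

### 1.3. Organization

Section 2 presents the model and the notion of stability. Section 3 states the results, Section 4 evaluates the thresholds, and Section 5 lists the cases left open. All proofs are in the supplementary material that follows.

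## 2. Quantile Social Autoregression with Heavy Tails

### 2.1. Notation and Model

A network has $n$ nodes and an adjacency matrix $\boldsymbol A=(a_{ij})\in\{0,1\}^{n\times n}$ with zero diagonal. Node $i$ points to its neighbours $\mathcal A_i=\{j:a_{ij}=1\}$, and its out-degree is $d_i=|\mathcal A_i|$. As in Wang et al. (2026), we require $d_i\ge2$. Let $\boldsymbol W=(a_{ij}/d_i)$. The network is undirected if $\boldsymbol A$ is symmetric.

For $\boldsymbol y\in\mathbb R^n$, sort $\{y_j:j\in\mathcal A_i\}$ increasingly and let $y_i^\dagger(z)$ be the value at position $1+(d_i-1)z$, with linear interpolation. The QSAR model is

$$\boldsymbol Y=\lambda\boldsymbol Y^\dagger(z)+\boldsymbol u,\qquad u_i=X_i^\top\boldsymbol\beta+\varepsilon_i,\tag{2.1}$$

where $0<|\lambda|<1$ and $0<z<1$ are fixed. Its right side is a contraction in the maximum norm, so the equilibrium is unique. We call $u_i$ the shock at node $i$. Powers, absolute values and inequalities of vectors are taken coordinatewise.

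### 2.2. Tail Condition and Stability

**Assumption 1: (Pareto-Type Tails)** The errors are i.i.d. with a law that does not depend on the network. For some $\alpha>0$, both $\mathrm P(\varepsilon_i>x)$ and $\mathrm P(\varepsilon_i<-x)$ are of exact order $x^{-\alpha}$ as $x\to\infty$. The terms $|X_i^\top\boldsymbol\beta|$ are bounded by a fixed constant.

Student's $t$ distribution with $\alpha$ degrees of freedom is an example. Our results hold for every choice of covariates obeying the bound.

**Definition 1** (Stability) A class $\mathcal G$ of networks is *stable* if

$$\lim_{x\to\infty}\ \sup_{\boldsymbol A\in\mathcal G}\ \frac{\sum_i d_i\,\mathrm P(|Y_i|>x)}{\sum_i d_i}=0,$$

and *unstable* otherwise.

Thus instability cannot be caused by a set of nodes holding a negligible share of the links. For comparable degrees, it concerns a uniformly chosen node. In the LIM model, $\mathrm E|Y_i|\le\max_j\mathrm E|u_j|/(1-|\lambda|)$, so the class of all networks is stable whenever $\alpha>1$.

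## 3. Theoretical Results

Put $\zeta=\min(z,1-z)$ and $\Lambda=\log(1/|\lambda|)$. Define the directed and undirected amplification factors

$$g_D=\begin{cases}1/\zeta,&\lambda>0,\\ \{z(1-z)\}^{-1/2},&\lambda<0,\end{cases}\qquad g_U=\frac{1-\zeta}{\zeta},$$

and the indices $\alpha_D=\Lambda^{-1}\log g_D$ and $\alpha_U=\Lambda^{-1}\log g_U$.

### 3.1. Thresholds for Directed and Undirected Networks

We first give two deterministic bounds. They require neither independence nor any condition on neighbourhood growth.

**Proposition 1 (Multiplier bounds).** *Let $p\ge1$, and let $\boldsymbol Y$ solve (2.1) for an arbitrary $\boldsymbol u\in\mathbb R^n$.*

*(i) If $|\lambda|^pg_D<\rho<1$, then $|\boldsymbol Y|^p\le C(\boldsymbol I_n-\rho\boldsymbol W)^{-1}|\boldsymbol u|^p$.*

*(ii) If the network is undirected and $|\lambda|^pg_U<1$, then $\sum_id_i|Y_i|^p\le C\sum_id_i|u_i|^p$.*

*The constants depend only on $\lambda,z,p$ and, in (i), on $\rho$.*

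The proof is in Section S2. Part (i) gives $\max_i\mathrm E|Y_i|^p\le C\max_i\mathrm E|u_i|^p$ for every $p\ge1$ with $p>\alpha_D$. The next theorem shows that $\alpha_D$ cannot be lowered.

**Theorem 1 (Directed threshold).** *Suppose Assumption 1 holds with $\alpha>1$. The class of all networks is stable if $\alpha>\alpha_D$. If $\alpha<\alpha_D$, it contains an unstable sequence with bounded out-degrees.*

The proof is in Section S3. For the median, instability occurs as soon as $|\lambda|>2^{-1/\alpha}$. Undirected networks amplify less, because a link that brings an outlier to a node cannot also carry it to a new node.

**Theorem 2 (Undirected threshold).** *Suppose Assumption 1 holds with $\alpha>1$.*

*(i) If $\alpha>\alpha_U$, the class of undirected networks is stable. In particular, it is always stable for $z=1/2$.*

*(ii) Let $\lambda>0$ and $\alpha<\alpha_U$, and put $\omega=1/\alpha-1/\alpha_U$. For every $\eta>0$, there are connected undirected networks with bounded degrees and $n\to\infty$ such that*

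$$\min_i\mathrm P(|Y_i|\ge n^{\omega-\eta})\to1.$$

*If $\alpha>2$, they also satisfy $\operatorname{Var}(n^{-1}\sum_iY_i)\ge n^{2\omega-\eta}$ for all large $n$.*

*(iii) Under the conditions of (ii), every sequence of undirected networks with bounded degrees satisfies $n^{-1}\sum_i|Y_i|=O_p(n^{\omega+\eta})$ for every $\eta>0$.*

The proof is in Section S4. The degree bound in (ii) depends on $\eta$ and the parameters, but not on $n$. On the same networks, with $\alpha>2$, the LIM average has variance $O(1/n)$, since the column sums of $\boldsymbol W^t$ are at most $\max_id_i/\min_id_i$. In linear networks, unbalanced links can slow the decay of aggregate variance (Acemoglu et al., 2012). Here the variance increases with $n$.

**Remark: (Comparison with the Log-Sobolev Condition)** Wang et al. (2026) also assume $\kappa_W=o(n/\log^6n)$. Here $\kappa_W$ is the largest mean squared column sum of $\boldsymbol B(\boldsymbol I_n-|\lambda|\boldsymbol B_0)^{-1}$ over stochastic matrices $\boldsymbol B,\boldsymbol B_0$ supported on the links. On an undirected network of maximum degree $\Delta$, these column sums have mean $(1-|\lambda|)^{-1}$ and are at most

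$$\sum_{t\ge0}|\lambda|^t\min(n,\Delta^{t+1})=O(n^{1-c})$$

for some $c>0$. The networks in Theorem 2(ii) therefore satisfy their condition. For $z\ne1/2$, we have $\alpha_U\to\infty$ as $\lambda\uparrow1$. Hence no fixed number of error moments can keep $\max_i\operatorname{Var}(Y_i)$ bounded for every $|\lambda|<1$, even under their network condition.

### 3.2. Threshold at a Given Degree

The preceding constructions use nodes of degree two. We now ask how much protection larger degrees provide. For integers $1\le k<d$, define

$$\tau(d,k)=\sum_{j=0}^{k-1}\Big(\log\frac{d-j}{k-j}\Big)^{-1},\qquad \alpha(d,k)=\frac1{\Lambda\,\tau(d,k)}.$$

Let $k_-=\lfloor(d-1)\zeta\rfloor+1$ and $k_+=\lceil(d-1)\zeta\rceil+1$.

**Theorem 3 (Degree threshold).** *Suppose Assumption 1 holds with any $\alpha>0$, and allow directed links.*

*(i) The class of networks with all out-degrees equal to $d$ is stable if $\alpha>\alpha(d,k_-)$.*

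*(ii) If $k_-\ge2$, the class of networks with all out-degrees at least $d$ is stable if $\alpha>\alpha(d,k_--1)$.*

*(iii) If $\lambda>0$ and $k_+\le d/2$, both classes are unstable if $\alpha<\alpha(d,k_+)$.*

The proof is in Section S5. Suppose $\lambda>0$ and $z\ne1/2$. If $(d-1)z$ is an integer, then $k_-=k_+\le d/2$, and $\alpha(d,k_-)$ is the exact threshold for out-degree $d$. No interpolation occurs in this case, so the amplification is a property of order statistics themselves. With or without integrality, a Riemann sum shows that the thresholds of both classes are

$$\frac{1+o(1)}{d\,\Lambda}\left\{\int_0^\zeta\Big(\log\frac{1-x}{\zeta-x}\Big)^{-1}dx\right\}^{-1}\qquad(d\to\infty).$$

The $j$-th term of $\tau(d,k)$ corresponds to a stage in which $j$ outliers are adjacent to every node involved. Each node then needs only $k-j$ of its other $d-j$ neighbours to be large. At $k=1$, the formula reduces to the known index for maxima on trees.

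Part (ii) also supports the robustness claim of Wang et al. (2026) in the regime of their asymptotic normality theorem. If the minimum degree diverges, every fixed polynomial tail gives stability.

## 4. Numerical Illustration

The following values come directly from the formulas.

| $(\lambda,z)$ | $\alpha_D$ | $\alpha_U$ |
|---|---|---|
| $(0.9,\ 0.5)$ | 6.58 | 0 |
| $(0.7,\ 0.9)$ | 6.46 | 6.16 |
| $(-0.618,\ 0.427)$ | 1.46 | 0.61 |

In the first row, six finite moments do not stabilize the median on directed networks. In the second, $t_3$ errors give $\omega\approx0.17$. The third row contains the restaurant estimates of Wang et al. (2026). At these values, undirected networks are stable for every $\alpha>1$. For Theorem 3, let each node follow the second highest of five neighbours, with $\lambda=0.9$. Then $\tau(5,2)\approx1.81$ and the critical index is about $5.24$.

## 5. Concluding Remark

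The robustness of a quantile social norm depends jointly on the peer effect, the quantile level, the direction of the links and the degrees. Our thresholds are worst-case statements about equilibrium responses. They do not assert instability on typical random networks, nor do they extend the asymptotic theory of the GMM estimator.

We have not treated equality at the thresholds, or $\alpha\le1$ in Theorems 1–2. For undirected networks with $\lambda<0$ and $z\ne1/2$, we have only sufficient conditions for stability. The same is true at a given degree when $\lambda<0$ or $z=1/2$.

## SUPPLEMENTARY MATERIAL

### S1. Preliminaries

Constants $c,C>0$ may change between occurrences and do not depend on the network size. Assumption 1 gives independent shocks with $cx^{-\alpha}\le\mathrm P(\pm u_i>x)\le Cx^{-\alpha}$ for $x\ge1$.

Counted from the top, $y_i^\dagger(1-\theta)$ has position $1+(d_i-1)\theta$. This yields three facts.

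**(Q1)** The norm is nondecreasing in $\boldsymbol y$ and $z$, commutes with increasing affine maps, and satisfies $(-\boldsymbol y)^\dagger(z)=-\boldsymbol y^\dagger(1-z)$. Hence $|\boldsymbol y^\dagger(z)|\le|\boldsymbol y|^\dagger(1-\zeta)$. Also, $\phi(\boldsymbol y^\dagger)\le\phi(\boldsymbol y)^\dagger$ for convex nondecreasing $\phi$.

**(Q2)** If $y_i^\dagger(1-\theta)>x$, at least $\lfloor(d_i-1)\theta\rfloor+1$ neighbours exceed $x$. If at least $(d_i-1)\theta+1$ neighbours have $y_j\ge x$, then $y_i^\dagger(1-\theta)\ge x$.

**(Q3)** Let $\chi_d(m)=\min\{1,(m-(d-1)\theta)_+\}$. For $\boldsymbol w\ge0$,

$$w_i^\dagger(1-\theta)=\int_0^\infty\chi_{d_i}\big(\#\{j\in\mathcal A_i:w_j>x\}\big)\,dx.$$

By (Q1), replacing $(\boldsymbol Y,\boldsymbol u,z)$ with $(-\boldsymbol Y,-\boldsymbol u,1-z)$ preserves the model and Assumption 1. We call this reflection.

**Lemma S1.** *For integers $0\le m\le d$, we have $\chi_d(m)\le m/(\theta d)$. If $\theta\le1/2$, then also $\chi_d(m)(d-2m)\le m(1-2\theta)/\theta$.*

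*Proof.* Both claims are immediate if $m\ge\theta d$ or $\chi_d(m)=0$. Otherwise put $r=\theta d-m>0$ and $\chi=m-(d-1)\theta=\theta-r$. From $\theta>m/d$ we get $\chi\le m/d$, which proves the first claim. If $\theta\le1/2$, then $d-1\ge2m$, so $\chi\le m(1-2\theta)$. Therefore

$$\theta\chi(d-2m)=\chi m(1-2\theta)+\chi r\le m(1-2\theta)(\chi+r)\le m(1-2\theta).\qquad\square$$

**Lemma S2.** *Let $S$ be a finite set, $1\le k\le D$, and $\lceil k|S|/D\rceil\le m\le|S|$. There are $D$ subsets of $S$ of size $m$, not necessarily distinct, such that each element belongs to at least $k$ of them.*

*Proof.* List each element $k$ times consecutively and deal the list cyclically into $D$ sets. Enlarge each set to size $m$. $\square$

### S2. Proof of Proposition 1

For every $\mu>|\lambda|^p$, there is a $K$ with $(|\lambda|a+b)^p\le\mu a^p+Kb^p$ for all $a,b\ge0$.

*Part (i).* Take $\mu=\rho/g_D$. Let $\boldsymbol w^+$ and $\boldsymbol w^-$ be the $p$-th powers of the positive and negative parts of $\boldsymbol Y$. By (Q1), (Q3) and Lemma S1,

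$$(\boldsymbol Y^\dagger)_+^p\le(1-z)^{-1}\boldsymbol W\boldsymbol w^+,\qquad(\boldsymbol Y^\dagger)_-^p\le z^{-1}\boldsymbol W\boldsymbol w^-.$$

If $\lambda>0$, put $\boldsymbol w=\boldsymbol w^++\boldsymbol w^-$. If $\lambda<0$, multiplication by $\lambda$ exchanges the two parts, and we put $\boldsymbol w=\sqrt z\,\boldsymbol w^++\sqrt{1-z}\,\boldsymbol w^-$. In both cases, (2.1) gives

$$\boldsymbol w\le\rho\boldsymbol W\boldsymbol w+2K|\boldsymbol u|^p.$$

The matrix $(\boldsymbol I_n-\rho\boldsymbol W)^{-1}$ is nonnegative and $\boldsymbol w\ge\sqrt\zeta\,|\boldsymbol Y|^p$, so (i) follows.

*Part (ii).* Choose $|\lambda|^p<\mu<1/g_U$ and put $\boldsymbol f=K|\boldsymbol u|^p$. For $\boldsymbol v\ge0$, let $(\mathcal T\boldsymbol v)_i$ be the interpolated $(1-\zeta)$-quantile of the values $\max(v_i,v_j)$, $j\in\mathcal A_i$. The map $\mathcal T$ is monotone and nonexpansive in the maximum norm. By (Q1), $|\boldsymbol Y|^p\le\mu\mathcal T(|\boldsymbol Y|^p)+\boldsymbol f$. Iterating shows that $|\boldsymbol Y|^p$ is dominated by the unique solution of

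$$\boldsymbol v=\mu\mathcal T\boldsymbol v+\boldsymbol f.\tag{S.1}$$

Define $\mathcal V(\boldsymbol v)=\sum_id_iv_i$ and $\mathcal E(\boldsymbol v)=\sum_{\{i,j\}\text{ linked}}|v_i-v_j|$. For a set $S$, let $m_i=|\mathcal A_i\cap S|$ and $\chi_i=\chi_{d_i}(m_i)$, with $\theta=\zeta$. The vector $\mathcal T\boldsymbol 1_S$ equals one on $S$ and $\chi_i$ elsewhere, and $\mathcal E(\boldsymbol 1_S)=\sum_{i\notin S}m_i$. Using $|\chi_i-\chi_j|\le\chi_i+\chi_j$ and Lemma S1, we obtain

$$\mathcal E(\mathcal T\boldsymbol 1_S)\le\sum_{i\notin S}\{m_i(1-\chi_i)+(d_i-m_i)\chi_i\}\le g_U\,\mathcal E(\boldsymbol 1_S),$$

$$\mathcal V(\mathcal T\boldsymbol 1_S)\le\mathcal V(\boldsymbol 1_S)+\zeta^{-1}\mathcal E(\boldsymbol 1_S).$$

Each of $\mathcal T\boldsymbol v$, $\mathcal E(\boldsymbol v)$ and $\mathcal V(\boldsymbol v)$ is the integral over $x>0$ of its value at $\boldsymbol 1_{\{v>x\}}$. Since $\mathcal E$ is a seminorm, both inequalities extend to all $\boldsymbol v\ge0$. Apply them to (S.1), noting that $\mathcal E(\boldsymbol f)\le\mathcal V(\boldsymbol f)$:

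$$\mathcal E(\boldsymbol v)\le\frac{\mathcal V(\boldsymbol f)}{1-\mu g_U},\qquad(1-\mu)\mathcal V(\boldsymbol v)\le\mathcal V(\boldsymbol f)+\mu\zeta^{-1}\mathcal E(\boldsymbol v).$$

This proves (ii). $\square$

### S3. Proof of Theorem 1

For stability, apply Proposition 1(i) with $\max(1,\alpha_D)<p<\alpha$ and use Markov's inequality. Now suppose $\alpha<\alpha_D$, and choose $\gamma<g_D$ with $|\lambda|^\alpha\gamma>1$.

**Step 1: The network.** Define signs $s_t=s_0\operatorname{sgn}(\lambda)^t$. Put $\theta_t=1-z$ if $s_t=1$ and $\theta_t=z$ otherwise, and choose $s_0$ so that $\theta_0=\zeta$. Then $\theta_t\theta_{t+1}=g_D^{-2}$. For integers $D$ and $\ell$, set

$$k_t=\lceil\theta_tD\rceil+1,\qquad m_0=2^\ell,\qquad m_{t+1}=\lfloor Dm_t/(k_t+1)\rfloor.$$

Fix $D$ and $\ell$ so large that $k_t+1\le D$ and $m_{t+2}\ge\gamma^2m_t$ for all $t$. For a large even $T$, let $N=m_T\ge\gamma^T$.

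Start with a triangle of mutual links and $N$ *sources*, each pointing to two nodes of the triangle. Add a complete $D$-ary tree of height $T$ whose nodes point to their children. Label its root by the set of all sources. By Lemma S2, we can label each node of height $t$ by $m_t$ sources so that every source in a label at height $t+1$ occurs in the labels of at least $k_t+1$ children.

Finally, make each node of height zero the root of its own binary tree of depth $\ell$. The leaves of that tree are the sources in its label. All out-degrees are $2$ or $D$.

**Step 2: Intermediate shocks.** Fix a source $r$ and a constant $M$. Call a node of height zero *good* if its label contains $r$ and $|u|\le M$ at all non-leaf nodes of its binary tree. Call a node of height $t+1$ good if $|u|\le M$ there and at least $k_t$ children are good.

Let $f_t$ be the largest probability that a node of height $t$ whose label contains $r$ is not good. Put $\delta=2^\ell\sup_i\mathrm P(|u_i|>M)$. Goodness of different children depends on disjoint sets of shocks, so

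$$f_0\le\delta,\qquad f_{t+1}\le\delta+D^2f_t^2.$$

Choose $M$ so that $4D^2\delta\le1$. Then $f_t\le2\delta\le1/2$ for all $t$.

**Step 3: One dominant source.** Put $x=N^{1/\alpha}$. Let $E_r$ be the event that $s_0\operatorname{sgn}(\lambda)^\ell u_r>2\zeta^{-\ell}x$, that $|u|\le x$ at all other sources, and that $|u|\le M$ on the triangle. These $N$ events are disjoint, and each has probability at least $c/N$. Each is independent of the goodness events.

At out-degree two, the norm is a convex combination with both weights at least $\zeta$. On $E_r$, a good node of height zero therefore has response $\lambda^\ell\sum_jw_ju_j+R$. Here the sum runs over its label, $w_j\ge\zeta^\ell$, $\sum_jw_j=1$ and $|R|\le M/(1-|\lambda|)$. By (Q1), (Q2) and induction, every good node $i$ of height $t$ satisfies

$$s_tY_i\ge|\lambda|^{\ell+t}x-M/(1-|\lambda|).$$

Summing over $r$, we find that with probability at least $c$ the root has

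$$|Y|\ge|\lambda|^\ell(|\lambda|\gamma^{1/\alpha})^T-M/(1-|\lambda|).$$

The right side tends to infinity with $T$. Add copies of the root, with the same neighbours and no incoming links, until they hold half of the total out-degree. The same bound applies to each copy, which proves instability. $\square$

### S4. Proof of Theorem 2

Part (i) follows from Proposition 1(ii) with $\max(1,\alpha_U)<p<\alpha$.

For (iii), take $p>\alpha_U$. Truncation at a large multiple of $n^{1/\alpha}$ gives $\sum_i|u_i|^p=O_p(n^{p/\alpha})$. Proposition 1(ii) and Jensen's inequality then give $n^{-1}\sum_i|Y_i|=O_p(n^{1/\alpha-1/p})$. Choose $p$ close to $\alpha_U$.

For (ii), we have $\zeta<1/2$, and by reflection we may assume $z=1-\zeta$. We build a finite junction in which an outlier at any one port quickly reaches all the others, and then connect many junctions.

**Step 1: A weighted graph.** Fix a rational $b\in(\zeta,1/2)$ and put $\gamma=(1-b)/b$. Choose an integer $M\ge3$, and then an integer $L\ge M$, such that

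$$\frac{1-1/M}{2}>\zeta,\qquad\frac{b(1-e^{1-M})}{1+M/L}>\zeta.\tag{S.2}$$

Let $\xi=1/\log(L/2)$. Take a large integer $T\ge\log(1+L)$, and let $N\ge4$ be the largest even integer not exceeding $\gamma^T/L$.

Consider the walk on $\{0,\dots,T\}$ that moves down with probability $b$ and up with probability $1-b$, staying put when the move is impossible. Let $P$ be the kernel that moves $N$ independent copies simultaneously. It is reversible for $\pi(h)\propto\gamma^{h_1+\dots+h_N}$.

The vertices of the weighted graph are the states $h\in\{0,\dots,T\}^N$ and $N$ *ports* $o_1,\dots,o_N$. There are three kinds of undirected edges.

- A *walk edge* of weight $\pi(h)P(h,h')$ joins $h$ and $h'$. Loops count once.
- Whenever $h_r=0$, a *reset edge* of weight $M\pi(h)$ joins $h$ to the state obtained by setting $h_r=T$.
- If $r$ is the only zero coordinate of $h$, a *port edge* of weight $M\pi(h)$ joins $h$ to $o_r$.

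The reset edges that reach $h$ through its coordinates equal to $T$ have total weight at most $NM\gamma^{-T}\pi(h)\le(M/L)\pi(h)$.

**Step 2: Transmission times.** For each $s$, define

$$\Psi_s(h)=\prod_{r\ne s}(1+L\gamma^{-h_r}),\qquad t_s(h)=(1+\xi M)h_s+\xi\log\Psi_s(h)\ge0.$$

*Claim A. More than a fraction $\zeta$ of the weight at any state $h$ leads to $o_s$ or to states $h'$ with $t_s(h')\le t_s(h)-1$.*

Suppose first that $h$ has no zero coordinate. Under $P$, the mean of $\gamma^{-h_r}$ is unchanged if $h_r<T$, and rises by at most $\gamma^{-T}$ if $h_r=T$. Thus

$$\mathrm E\,\Psi_s(h')\le\exp(NL\gamma^{-T})\Psi_s(h)\le e\,\Psi_s(h).$$

By independence and Markov's inequality, with probability at least $b(1-e^{1-M})$ the coordinate $h_s$ falls and $\log\Psi_s$ rises by at most $M$. Then $t_s$ falls by at least one. The total weight at $h$ is at most $(1+M/L)\pi(h)$, so (S.2) applies.

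Suppose next that $h$ has $K\ge1$ zero coordinates. Its total weight is at most $\{2+M\max(K,2)\}\pi(h)$. Resetting a zero coordinate $r\ne s$ divides $\Psi_s$ by at least $L/2$, and so lowers $t_s$ by at least one. If $s$ is the only zero coordinate, the port edge leads to $o_s$. In either case the useful weight is at least $M\max(K-1,1)\pi(h)$. Its share is at least $M/(2M+2)>\zeta$. This proves Claim A.

*Claim B. For $r\ne s$, at least a fraction $1-1/M$ of the weight at $o_r$ leads to states with $t_s\le T^*:=(1+3\xi M)T$.*

Choose a port edge at $o_r$ in proportion to its weight. The coordinates $j\ne r$ of its endpoint are independent, with

$$\mathrm E\gamma^{-h_j}=T\Big/\sum_{t=1}^T\gamma^t\le T\gamma^{-T}.$$

Hence $\mathrm E\log\Psi_s\le\log(1+L)+NLT\gamma^{-T}\le2T$. By Markov's inequality, $\log\Psi_s\le2MT$ with probability at least $1-1/M$. This proves Claim B.

**Step 3: A simple graph.** All weights are rational. Multiply them by a large integer so that they become integers, and replace each state by $Q$ nodes, where $Q$ is even and exceeds every weight. Realize an edge of weight $w$ between two states as a $w$-regular bipartite graph, and a loop as a $w$-regular graph. Each port remains one node. For a port edge of weight $w$, join each of the $Q$ nodes to the port by $w$ separate paths of length two. Call their midpoints *wires*, and call the resulting graph a *junction*.

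Take the de Bruijn multigraph on words of length $\ell$ over $N/2$ letters, which joins each word to its $N/2$ shifts. It is $N$-regular, counting loops twice, and has diameter at most $\ell$. Put a junction at each vertex, assign its ports to the incident edge ends, and identify the two ports of each edge.

The result is a connected simple graph with $n\asymp(N/2)^\ell$ nodes. Its degrees are bounded independently of $\ell$, and a fixed positive proportion of its nodes are ports. By symmetry, each port has half of its wires on each side. By (S.2), we may take the multiplier so large that the neighbours supplied by Claims A and B number at least $\zeta d_i+1$ at every node $i$ concerned.

**Step 4: Propagation.** For each port $o$ and node $i$, fix a chain of at most $\ell+1$ junctions from $o$ to $i$. Let $B_{oi}$ be $(1-\lambda)^{-1}$ times the largest negative part of a shock on this chain, and put $\boldsymbol Z=\boldsymbol Y+B_{oi}\boldsymbol 1$.

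At a node minimizing $Y$ within a junction, we have $Y^\dagger\ge Y$. For a port this follows from (Q2), and every other node has all its neighbours in the junction. Hence $(1-\lambda)Y\ge u$ at that node. It follows that, on the chain,

$$Z_j\ge0,\qquad Z_j^\dagger\ge0,\qquad Z_j\ge\lambda Z_j^\dagger,\qquad Z_o\ge u_o.$$

Suppose the port $o_s$ of a junction on the chain has $Z_{o_s}=a$. Since $z>1/2$, the norm at a wire is at least half the value of either neighbour. The wires at $o_s$ thus have $Z\ge\lambda a/2$. Claim A, (Q2) and induction in increasing order of $t_s$ give $Z\ge\lambda^{t_s(h)+2}a/2$ at all nodes of state $h$. Claim B then gives $Z\ge\Gamma a$ at every other port, where $\Gamma=\lambda^{T^*+4}/4$. Moreover, every node of the junction has $Z\ge ca$.

Following the chain, we obtain for $u_o>0$

$$Y_i\ge c\,n^{-\nu}u_o-B_{oi},\qquad\nu=\frac{\log(1/\Gamma)}{\log(N/2)}.\tag{S.3}$$

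As $T\to\infty$, $\nu\to(1+3\xi M)\Lambda/\log\gamma$. Fix $0<\delta<\min\{\omega/3,\eta/(3\alpha)\}$. Choosing $b$ close to $\zeta$, then $M$, then $L$ large, and then $T$ large, we ensure $\nu<1/\alpha_U+\delta$. The junction is now fixed and $\ell\to\infty$.

**Step 5: Random shocks.** Let $G_x$ be the event that some port has a shock above $x$, and let $o$ be the first such port in a fixed order. For large $x$, conditioning on the identity of $o$ at most doubles the mean negative part of any shock. Each chain has $O(\log n)$ nodes. Therefore $\mathrm E(B_{oi}\mid G_x)=O(\log n)$, uniformly in $i$.

For $x=n^{1/\alpha-\delta}$, we have $\mathrm P(G_x)\to1$, and (S.3) gives $\min_i\mathrm P(Y_i\ge n^{\omega-3\delta})\to1$.

For $x=n^{1/\alpha+3\delta}$, we have $\mathrm P(G_x)\ge cn^{-3\alpha\delta}$. Averaging (S.3) shows that $\bar Y=n^{-1}\sum_iY_i$ exceeds $cn^{\omega+2\delta}$ with conditional probability tending to one. By (iii), $|\bar Y|\le n^{\omega+\delta}$ with unconditional probability tending to one. If $\alpha>2$ and $\bar Y'$ is an independent copy of $\bar Y$, then

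$$\operatorname{Var}(\bar Y)=\tfrac12\mathrm E(\bar Y-\bar Y')^2\ge cn^{2\omega-3\alpha\delta}.$$

This proves (ii). $\square$

### S5. Proof of Theorem 3

Take $k=k_-$, $k_--1$ and $k_+$ in parts (i), (ii) and (iii), respectively. For $0\le j<k$, write $\rho_j=(d-j)/(k-j)$ and $\sigma_j=1/\log\rho_j$, so that $\tau:=\tau(d,k)=\sum_j\sigma_j$.

#### S5.1. A Potential Function

The sequence $\sigma_j$ is positive and decreasing. It is also concave, because

$$\sigma_j=\frac1{d-k}\int_0^1(d-j)^s(k-j)^{1-s}\,ds.$$

Consequently, $\sigma_{j+1}/\sigma_j$ is nonincreasing in $j$.

For an integer $t\ge0$ and a multiset $H=\{l_1\le\dots\le l_j\}$ of $j<k$ integers, all at least $t$, define

$$v_t(H)=\frac1{\sigma_j}\Big(t-\frac1\tau\sum_{i=1}^jl_i\sigma_{i-1}\Big)_+.$$

Put $v_t(H)=0$ when $|H|=k$.

**Lemma S3.** *Let $|H|<k$, and let $H'$ be $H$ with its entries equal to $t$ deleted.*

*(a) For $l\ge t$, $v_t(H)\le l/\tau+v_t(H\cup\{l\})$.*

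*(b) If $v_t(H)>0$, then $v_{t+1}(H')\ge v_t(H)+\log\rho_{|H'|}$.*

*Proof.* (a) Write $\Sigma(H)=\sum_il_i\sigma_{i-1}$. If $j=k-1$, then $\Sigma(H)\ge t(\tau-\sigma_{k-1})$, so $v_t(H)\le t/\tau\le l/\tau$. If $j<k-1$, the rearrangement inequality gives $\Sigma(H\cup\{l\})\le\Sigma(H)+l\sigma_j$. When $v_t(H)>l/\tau$, it follows that

$$\sigma_{j+1}v_t(H\cup\{l\})\ge\sigma_j\{v_t(H)-l/\tau\}.$$

Since $\sigma_{j+1}\le\sigma_j$, this proves (a).

(b) For any multiset $J=\{l_1\le\dots\le l_j\}$ with entries at least $t$ and $j\le k-2$,

$$\tau v_t(J)=\Big(t\sum_{m=j}^{k-1}\frac{\sigma_m}{\sigma_j}-\sum_{i=1}^j(l_i-t)\frac{\sigma_{i-1}}{\sigma_j}\Big)_+,$$

$$\tau v_t(J\cup\{t\})=\Big(t\sum_{m=j}^{k-2}\frac{\sigma_{m+1}}{\sigma_{j+1}}-\sum_{i=1}^j(l_i-t)\frac{\sigma_i}{\sigma_{j+1}}\Big)_+.$$

The monotonicity of the ratios gives $\sigma_{m+1}/\sigma_{j+1}\le\sigma_m/\sigma_j$ for $m\ge j$, and $\sigma_i/\sigma_{j+1}\ge\sigma_{i-1}/\sigma_j$ for $i\le j$. Thus $v_t(J\cup\{t\})\le v_t(J)$. Repeated use gives $v_t(H')\ge v_t(H)>0$. The definition then gives $v_{t+1}(H')=v_t(H')+\log\rho_{|H'|}$. $\square$

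#### S5.2. Stability

Let $k_D=\lfloor(D-1)\zeta\rfloor+1$. Every permitted out-degree $D$ satisfies $k_D\ge k$ and

$$(D-j)/(k_D-j)\le\rho_j\qquad(0\le j<k).\tag{S.4}$$

This is an equality in (i). In (ii), it holds because $k_D>(D-1)\zeta$, the ratio $(D-j)/\{(D-1)\zeta-j\}$ decreases in $D$, and $(d-1)\zeta\ge k$.

**Step 1: Levels.** Since $\alpha\Lambda\tau>1$, we can choose $1<\mu<1/|\lambda|$ with $q:=e^{1/\tau}\mu^{-\alpha}<1$. For a large constant $x$, define the *level* of node $i$ as the largest integer $t\ge0$ with $|u_i|>(1-|\lambda|\mu)x\mu^t$, or $-1$ if there is none. Levels are independent. Each is at least $t$ with probability at most $\epsilon\mu^{-\alpha t}$, where $\epsilon=O(x^{-\alpha})$.

Fix a horizon $T$ and set $F_{i,T+1}=\varnothing$. For $t\le T$, let $F_{i,t}$ be the event that at least $k_{d_i}$ neighbours $r$ have level at least $t$ or satisfy $F_{r,t+1}$.

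If $|Y_r|>x\mu^t$, then $r$ has level at least $t$ or $|Y_r^\dagger|>x\mu^{t+1}$. By (Q1), (Q2) and backward induction,

$$\{|Y_i^\dagger|>x\mu^t\}\subset F_{i,t}\cup\{\|\boldsymbol Y\|_\infty>x\mu^{T+1}\}.\tag{S.5}$$

For a multiset $H$ of at most $k$ integers, all at least $t$, pin the levels of $|H|$ distinct nodes at the entries of $H$. Let $a_t(H)$ be the largest resulting probability of $F_{i,t}$, over $i$ and the choice of pinned nodes.

**Step 2: A recursion.** Let $j=|H|<k$, $D=d_i$ and $K=\rho_{k-1}$. The events $F_{r,t+1}$ are increasing in the levels and do not distinguish between levels at most $t$. Unpinning the nodes of level $t$ therefore shows that each has probability at most $a_{t+1}(H')$.

Suppose $j_0\le j$ neighbours of $i$ are pinned and no unpinned neighbour has level at least $t$. Then $F_{i,t}$ requires $F_{r,t+1}$ for at least $k_D-j_0$ of the other $D-j_0$ neighbours. Apply Markov's inequality and (S.4) to this case, and a union bound to its complement. The probability of $F_{i,t}$ is at most

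$$\rho_j\,a_{t+1}(H')+D\epsilon\sum_{l\ge t}\mu^{-\alpha l}a_t(H\cup\{l\}).\tag{S.6}$$

In (ii), large degrees need a separate bound. There $\rho_0>1/\zeta$, so we can fix $\eta>0$ and $D_0$ such that, for $D>D_0$,

$$k_D-k-\eta D\ge D/\rho_0,\qquad\mu^{-\alpha\eta D}\le q/K.$$

For small $\epsilon$, the probability that at least $\eta D$ unpinned neighbours have level at least $t$ is at most

$$(e\epsilon\mu^{-\alpha t}/\eta)^{\lceil\eta D\rceil}\le C\epsilon q^tK^{-t}.$$

Outside this event, $F_{i,t}$ requires $F_{r,t+1}$ for at least $D/\rho_0$ neighbours. For $D>D_0$, we may therefore replace (S.6) by

$$\rho_j\,a_{t+1}(H')+C\epsilon q^tK^{-t}.\tag{S.7}$$

**Step 3: Induction.** Let $c_t=\prod_{s\ge t}(1-C_1\epsilon q^s)^{-1}$. Here $C_1$ is a large constant independent of $x$, and $x$ is then chosen so large that $1\le c_t\le2$. We claim that

$$a_t(H)\le c_tK^{|H|}e^{-v_t(H)}.\tag{S.8}$$

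This is trivial if $t=T+1$ or $v_t(H)=0$, and the latter case includes $|H|=k$. Otherwise, use backward induction on $t$ and, for each $t$, on $j=|H|$. By Lemma S3(b),

$$\rho_j\,a_{t+1}(H')\le c_{t+1}\frac{\rho_j}{\rho_{|H'|}}K^{|H'|}e^{-v_t(H)}\le c_{t+1}K^je^{-v_t(H)}.$$

We use (S.6) only for bounded $D$. By Lemma S3(a), its last term is at most

$$D\epsilon\,c_tK^{j+1}e^{-v_t(H)}\sum_{l\ge t}q^l\le C_1\epsilon q^tc_tK^je^{-v_t(H)}.$$

The last term of (S.7) obeys the same final bound, because $v_t(H)\le t\log K$. Since $c_{t+1}+C_1\epsilon q^tc_t=c_t$, (S.8) follows.

Take $H=\varnothing$ and let $T\to\infty$ in (S.5). For every network in the class, every node and every $t\ge0$,

$$\mathrm P(|Y_i^\dagger|>x\mu^t)\le2\rho_0^{-t}.$$

Together with (2.1), this proves (i) and (ii).

#### S5.3. Instability

By reflection, assume $z=1-\zeta$. By (Q2), any $k$ neighbours with values at least $y$ force the norm to be at least $y$. Also, $\rho_j\ge d/k\ge2$ for all $j$.

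Start with $d+1$ mutually linked *ground* nodes. A *source* is a node pointing to $d$ ground nodes. A *bundle* is an ordered list of $d$ further nodes, and distinct bundles are disjoint.

**Step 1: Merging bundles.** Let $H$ now be a set of $j<k$ sources. We define the merge of a nonempty family $S$ of bundles recursively. The merge of a single bundle is that bundle.

If $|S|\ge2$, Lemma S2 gives subfamilies $S_1,\dots,S_{d-j}$ of size $\lceil|S|/\rho_j\rceil<|S|$ such that each member of $S$ lies in at least $k-j$ of them. The merge of $S$ is a new bundle. Each of its nodes points to $H$ and, for every $l\le d-j$, to the $l$-th node of the merge of $S_l$. These are $d$ distinct neighbours.

Starting from $m$ bundles, the family size after $t$ reductions is less than $m\rho_j^{-t}+2$. The recursion thus has depth at most $\sigma_j\log m+2$.

**Step 2: Nesting.** Since $\alpha\Lambda\tau<1$, we can fix an integer $m$ with

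$$\alpha^{-1}\log m>\Lambda(\tau\log m+2k).\tag{S.9}$$

Let $r\to\infty$, and define bundles $\mathcal B(H)$ as follows. If $|H|=k$, each node of $\mathcal B(H)$ points to $H$ and to $d-k$ ground nodes. If $|H|<k$, create $m^r$ new sources $s$ and their bundles $\mathcal B(H\cup\{s\})$. Merge these bundles in groups of $m$, using $H$, for $r$ rounds. The remaining bundle is $\mathcal B(H)$. Starting from $H=\varnothing$ gives a finite network with all out-degrees equal to $d$.

**Step 3: Propagation.** Put $x=(m^r/r)^{1/\alpha}$. Each batch of $m^r$ sources contains a shock above $x$ with probability at least $1-e^{-cr}$. With probability tending to one, we can therefore select successively $s_1,\dots,s_k$, all with shocks above $x$, where $s_{j+1}$ belongs to the batch of $\{s_1,\dots,s_j\}$.

The route from $\mathcal B(\{s_1,\dots,s_k\})$ to $\mathcal B(\varnothing)$ passes through $kr$ merges of bounded size. Let $B$ be $(1-\lambda)^{-1}$ times the largest $|u_i|$ over the ground, the first bundle and the nodes created by these merges. The route depends only on shocks at sources, so $B=O_p(r^{1/\alpha})$.

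Put $\boldsymbol Z=\boldsymbol Y+B\boldsymbol 1$. The ground responses are at most $B$ in absolute value, so $Z_{s_j}\ge x$ for all $j$. Every non-source node on the route has $Z_i\ge\lambda Z_i^\dagger$. Hence the first bundle has $Z\ge\lambda x$ throughout.

In a merge using $j$ selected sources, these sources supply $j$ large neighbours. The subfamilies containing the incoming bundle supply the other $k-j$. By induction on the depth, the merge multiplies the lower bound by at least $\lambda^{\sigma_j\log m+2}$. Every node of $\mathcal B(\varnothing)$ therefore satisfies

$$Y_i\ge\lambda^{1+r(\tau\log m+2k)}(m^r/r)^{1/\alpha}-B.$$

By (S.9), the right side tends to infinity in probability. Add copies of one such node, with the same neighbours and no incoming links, until they form half of the network. Each copy's response differs from the original's by the difference of two shocks. This proves (iii). $\square$

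## References

Acemoglu, D., Carvalho, V. M., Ozdaglar, A. and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. *Econometrica* 80, 1977–2016.

Aïdékon, E., Hu, Y. and Shi, Z. (2024). Boundedness of discounted tree sums. arXiv:2409.01048.

Aldous, D. J. and Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. *Annals of Applied Probability* 15, 1047–1110.

Athreya, K. B. (1985). Discounted branching random walks. *Advances in Applied Probability* 17, 53–66.

Boucher, V., Rendall, M., Ushchev, P. and Zenou, Y. (2024). Toward a general theory of peer effects. *Econometrica* 92, 543–565.

Herstad, E. I., Houndetoungan, A. and Shin, M. (2026). Identification of heterogeneous peer effects. arXiv:2410.14317.

Houndetoungan, A. (2025). Quantile peer effect models. arXiv:2506.12920.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies* 60, 531–542.

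Morris, S. (2000). Contagion. *Review of Economic Studies* 67, 57–78.

Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: A robust averaging method for large data sets. *Journal of the American Statistical Association* 85, 97–104.

Tao, J. and Lee, L.-F. (2014). A social interaction model with an extreme order statistic. *Econometrics Journal* 17, 197–240.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms* 5, 363–366.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 43–98. Princeton University Press.

Wang, L., Huang, D., Lan, W. and Tsai, C.-L. (2026). Quantile social autoregressive model. arXiv:2610.00933.
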